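# Maximally smooth movements with constant equi-affine speed are dense in space but not in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Two models predict the speed of a drawing movement from its path. One minimizes the integrated squared $n$-th derivative of position, which for $n=3$ is jerk. The other keeps the equi-affine speed constant, which gives the two-thirds power law in the plane and the one-sixth power law in space. Polyakov proposed the paths on which the predictions coincide as candidates for geometric movement primitives, and listed two such shapes in three dimensions.

I prove that for every order $n\ge2$ and every dimension $L\ge3$, each smooth motion with nonvanishing velocity, whatever its path and timing, is a $C^1$ limit of motions that obey both models exactly. Each approximating motion is the unique global minimizer on its path, with free ends or with periodic conditions. In particular, closed primitives exist in every knot type.

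If the given motion has constant positive equi-affine speed, the approximation holds in $C^{n-1}$. For closed motions of this kind I determine the least possible limiting cost. It excludes approximation in $C^n$ unless the motion is already optimal. For $n\ge3$, the $C^{n-1}$ approximation and the cost formula also hold for the two-thirds law applied to space curves.

In the plane, by contrast, a motion that is a $C^1$ limit of solutions of Polyakov's equi-affine system is itself a solution. In every dimension, the only shape that can remain a solution under all equi-affine maps is the parabola or its higher-dimensional analogue.

## Introduction

The speed of the hand during drawing is closely tied to the shape being drawn. Lacquaniti, Terzuolo and Viviani described this relation by the two-thirds power law [11], which was later recognized as constancy of equi-affine speed [4, 14]. Its spatial counterpart, the one-sixth power law, was proposed and tested by Pollick, Maoz and their colleagues [12, 13]. A second account of movement timing is maximal smoothness. Flash and Hogan minimized jerk [5], and Todorov and Jordan did so along a prescribed path [18]. The two accounts have been compared on families of plane shapes by approximate methods [10, 17].

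Polyakov and his coauthors asked on which paths the accounts agree exactly, with the aim of finding a small alphabet of shapes from which movements are composed [15, 16]. For smoothness of any order $n$, Polyakov derived a necessary condition in the form of two differential equations [15]. The equi-affine solutions listed there are parabolas, circles and certain logarithmic spirals in the plane (see also [2]), and parabolic and elliptic screw lines in three dimensions.

In space the system has fewer equations than unknowns, so further local solutions are to be expected. That count does not tell which shapes they approach, whether they can close up, or whether they minimize the cost, which is not convex in the timing. Here I answer these questions. The true minimizers are dense among all spatial motions, so agreement of the two models does not select an alphabet of shapes in space. I also show that the plane behaves in the opposite way, and that equi-affine invariance does select a single shape.

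The construction uses rapidly switching controls, a classical device of Young and Gamkrelidze [6, 19] related to convex integration [9]. The closest geometric results are the density theorems for curves of constant curvature and of constant torsion by Ghomi [7] and by Ghomi and Raffaelli [8]. As in [8], a degree argument closes the curves. Using oscillations to fill a prescribed gap in a quadratic quantity is familiar from fluid dynamics [3]. The additional tasks here are to satisfy a variational equation and a speed law simultaneously, and to prove global minimality.

### Prerequisites: the two models and the equation that joins them

Fix an integer $n\ge2$ and a duration $T>0$. A **motion** is a $C^\infty$ map $r:[0,T]\to\mathbb R^L$ with $r'\ne0$ everywhere. Primes denote derivatives with respect to the argument. The cost of a motion is

$$J(r)=\int_0^T|r^{(n)}|^2\,dt. \tag{1}$$

A **retiming** is a nondecreasing function $\phi$ in the Sobolev space $H^n(0,T)$ with $\phi(0)=0$ and $\phi(T)=T$. I consider two kinds of motion.

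- For an **open** motion, the derivatives of $\phi$ at the ends are free.
- A **closed** motion extends smoothly with period $T$, and $\phi(t)-t$ must be periodic of class $H^n$.

A motion is **optimal** if $J(r\circ\phi)\ge J(r)$ for every retiming. It is **strictly optimal** if, in addition, equality holds only for $\phi=\mathrm{id}$.

Put $\Delta[r]=\det(r',\dots,r^{(L)})$. Where $\Delta>0$, the equi-affine speed is $\Delta^{2/(L(L+1))}$. In terms of Euclidean speed $v$, curvature $\kappa$ and torsion $\tau$, it equals $v\kappa^{1/3}$ for $L=2$ and $v\kappa^{1/3}\tau^{1/6}$ for $L=3$.

Define the **momenta** $p_n,\dots,p_2$ and the function $\mu$ by setting $p_{n+1}=0$ and

$$p_k=\binom nk\,r^{(n)}\cdot r^{(n-k+1)}-p_{k+1}',\qquad \mu=(2n-1)|r^{(n)}|^2-2p_2'. \tag{2}$$

These are momenta of Ostrogradsky type; for their use in motor control see [1]. Let $f$ be smooth with $f(0)=f(T)=0$. The Leibniz rule and integration by parts give

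$$\frac{d}{d\varepsilon}\Big|_{0}J\big(r\circ(\mathrm{id}+\varepsilon f)\big)=2\int_0^T r^{(n)}\cdot(fr')^{(n)}=\int_0^T\mu f'+2\Big[\sum_{k=2}^np_kf^{(k-1)}\Big]_0^T. \tag{3}$$

Hence $\mu$ is constant on an optimal motion, and $\mu'=2(-1)^{n-1}r'\cdot r^{(2n)}$ on any motion. This $\mu$ is the first integral found in [15], and the equi-affine system of that work reads

$$r'\cdot r^{(2n)}=0,\qquad \Delta[r]=\mathrm{const}. \tag{4}$$

I call a motion **balanced** if it is closed, or if it is open and all its momenta vanish at both ends. For retimings of balanced motions the boundary term in (3) is zero.

## Methods and Results

### Density of primitives

The main result is the following.

**Proposition 1.** *Let $L\ge3$ and $n\ge2$. Every motion in $\mathbb R^L$, open or closed, is the $C^1$ limit of strictly optimal motions of the same kind and duration, each with constant positive equi-affine speed.*

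It follows from a finer statement, which applies in three settings.

- **(E)** $L\ge3$ and $n\ge2$. A motion is *lawful* if $\Delta$ is a positive constant.
- **(P)** $L=3$ and $n\ge3$, and real exponents $(\alpha,\beta)\ne(0,0)$ are fixed. A motion is *lawful* if $\kappa>0$, if $\tau>0$ in case $\beta\neq0$, and if $v\kappa^\alpha\tau^\beta$ is constant. The factor $\tau^\beta$ is omitted when $\beta=0$.
- **(N)** $L\ge2$ and $n\ge2$. No speed law is imposed, and every motion is *lawful*.

A **primitive** is a lawful, strictly optimal motion. A motion is **admissible** if it is lawful. In setting (E) with $n<L$, I also call every motion with $\Delta>0$ admissible.

**Proposition 2.** *In each of the settings (E), (P) and (N), every admissible motion, open or closed, is the $C^{n-1}$ limit of primitives of the same kind and duration.*

Both propositions are proved in Appendices A–C. Several notes follow.

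1. **The classes of Polyakov.** The path of an open primitive in setting (E) lies in the class $\mathcal A_{n,L}$ of [15], defined by minimization with free ends. It therefore also lies in the larger class $\tilde{\mathcal A}_{n,L}$, defined with boundary conditions. Both classes are $C^1$ dense when $L\ge3$.

2. **Knots.** A closed curve sufficiently $C^1$ close to an embedded one is isotopic to it. So, for each $n\geq2$, every smooth knot type contains a path whose unique smoothest timing is the one-sixth power law.

3. **The two-thirds law in space.** Take (P) with $(\alpha,\beta)=(1/3,0)$. Any plane path without inflections can be moved, by an arbitrarily small deformation in space, to a path on which the two-thirds law is exactly the minimum-jerk timing.

4. **The two-thirds law with a tolerance.** Take (N) with $L=2$ and $n\ge3$. Any plane motion obeying the two-thirds law is a $C^{n-1}$ limit of strictly optimal plane motions. Their equi-affine speeds converge uniformly to a constant.

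5. **The mechanism.** When $n\geq L$, optimality governs one component of $r^{(n)}$ and the speed law governs another. In space a further component is free. A fast oscillation in it is invisible in $C^{n-1}$, but adds an adjustable positive amount to $|r^{(n)}|^2$. That amount can make $\mu$ constant. If it is large enough, it also makes the stationary timing the global minimizer.

### The cost of reconciling the two models

For a balanced motion $r$ and a number $C\ge\max\mu[r]$, put

$$e_C=\frac{C-\mu[r]}{2n-1},\qquad R_C(\phi)=J(r\circ\phi)+\int_0^Te_C(\phi)\,\phi'^{\,2n}\,dt. \tag{5}$$

Let $C_*(r)$ be the least $C\ge\max\mu[r]$ for which the identity minimizes $R_C$ among all retimings. Lemma B.3 shows that this number exists.

**Proposition 3.** *Let $r$ be a closed admissible motion in one of the three settings. A real number $\Lambda$ is the limit of $J(r_j)$ for some sequence of closed primitives $r_j$ converging uniformly to $r$ if and only if*

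$$\Lambda\ \ge\ J_*(r):=\frac{T\,C_*(r)}{2n-1}.$$

*Moreover,*

$$J_*(r)-J(r)\ \ge\ \frac1{2n-1}\int_0^T\big(\max\mu[r]-\mu[r]\big)\,dt, \tag{6}$$

*and $J_*(r)=J(r)$ if and only if $r$ is optimal.*

Thus a closed admissible motion that is not optimal cannot be approximated by primitives in $H^n$, and the order $n-1$ in Proposition 2 cannot be raised to $n$. The proof is in Appendix C.

**Example 1.** Let $r=(a\cos t,\,b\sin t,\,0)$, with $a\ge b>0$ and $T=2\pi$. This ellipse obeys the two-thirds law. Here $\mu'=-(|r|^2)'$, so for $C=\max\mu$,

$$(2n-1)e_C=(a^2-b^2)\cos^2t,\qquad |r'|^2+(2n-1)e_C=a^2.$$

Let $\phi$ be a smooth retiming with $\phi'>0$, and put $\theta=(\phi^{-1})'$. Wirtinger's inequality gives $J(r\circ\phi)\ge\int|(r\circ\phi)'|^2$. Changing variables and using convexity in $\theta$,

$$R_C(\phi)\ge\int_0^{2\pi}\big(|r'|^2\theta^{-1}+e_C\theta^{1-2n}\big)\ge\int_0^{2\pi}\big(|r'|^2+e_C-a^2(\theta-1)\big)=R_C(\mathrm{id}).$$

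Such retimings are dense (Appendix C). Hence $C_*=\max\mu$, equality holds in (6), and

$$\frac{J_*(r)}{J(r)}=1+\frac1{2n-1}\cdot\frac{a^2-b^2}{a^2+b^2}.$$

For an ellipse with axis ratio $2:1$, reconciling the two-thirds law with minimum jerk by vanishingly small deformations requires an increase of the jerk cost by 12%, and no more. □

### Solutions in the plane

**Proposition 4.** *Let $L=2$ and $n\ge2$. If motions $r_j$ satisfy (4) and converge in $C^1$ to a motion $r$, then they converge in $C^\infty$, and $r$ satisfies (4).*

*Proof.* Put $u=r_j'$ and $M=2n-1$. The first equation of (4), and the second differentiated $M-1$ times, give

$$u\cdot u^{(M)}=0,\qquad \det(u,u^{(M)})=-\sum_{i=1}^{M-1}\binom{M-1}{i}\det(u^{(i)},u^{(M-i)}). \tag{7}$$

Since $|u|$ is bounded below uniformly in $j$, we have $|u^{(M)}|\le K\sum_{i=1}^{M-1}|u^{(i)}||u^{(M-i)}|$.

Given $\varepsilon>0$, choose $h>0$, independent of $j$, so that $u$ oscillates by at most $\varepsilon$ on each interval of length $h$. On such an interval, apply the Landau–Kolmogorov inequality to $u$ minus one of its values. In the supremum norm it gives

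$$\|u^{(i)}\|\le K\varepsilon^{1-i/M}\big(\|u^{(M)}\|+\varepsilon h^{-M}\big)^{i/M}.$$

Therefore $\|u^{(M)}\|\le K'\varepsilon\,(\|u^{(M)}\|+\varepsilon h^{-M})$, with $K'$ independent of $j$, $h$ and $\varepsilon$. Taking $K'\varepsilon\le1/2$ bounds $u^{(M)}$ uniformly on $[0,T]$.

The velocities thus converge in $C^{M-1}$. Equations (7) express $u^{(M)}$ smoothly through lower derivatives, so all derivatives converge. □

In particular, the noncircular ellipses of Example 1 are not $C^1$ limits of plane solutions, and Proposition 1 fails for $L=2$.

### Invariant solutions

Polyakov left open whether nonparabolic equi-affinely invariant solutions appear for $n>3$; the plane cases $n=2,3$ were known [15, 16]. They do not appear, and finitely many transformations suffice to exclude them. Doubling one coordinate is an equi-affine map followed by a uniform scaling, and uniform scalings preserve (4).

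**Proposition 5.** *Let $L\ge2$, $n\ge2$, and let $\Delta[r]$ be a nonzero constant. Suppose that (4) holds for $r$ and for the $L-1$ motions obtained by doubling one of its first $L-1$ coordinates. Then $L\le2n-1$, and $r$ is an affine image of $(t,t^2/2!,\dots,t^L/L!)$. Conversely, if $L\le 2n-1$, all nonsingular affine images of this motion satisfy (4).*

*Proof.* Write $r=(x_1,\dots,x_L)$. Subtracting the equations gives $x_i'x_i^{(2n)}=0$ for $i<L$, and then also for $i=L$. Since $\Delta\ne0$, no $x_i'$ vanishes on an interval. So every $x_i$ is a polynomial of degree below $2n$.

After a linear change of coordinates, the $x_i'$ have distinct degrees $d_1<\dots<d_L$. Their Wronskian $\Delta$ has degree exactly $\sum d_i-\binom L2$, because the coefficient of that power is a nonzero multiple of a Vandermonde determinant. As $\Delta$ is constant, $d_i=i-1$. The converse holds because $r^{(2n)}=0$. □

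### Summary of the limits

| Dimension and order | Requirement on the approximating motions | Their limits include |
|---|---|---|
| $L\ge3$, $n\ge2$ | strictly optimal, constant equi-affine speed | all motions in $C^1$; all lawful motions in $C^{n-1}$ |
| $L=3$, $n\ge3$ | strictly optimal, a power law (P) | all motions obeying that law, in $C^{n-1}$ |
| $L=2$, $n\ge3$ | strictly optimal, two-thirds law with error tending to zero | all motions obeying the two-thirds law, in $C^{n-1}$ |
| $L=2$, $n\ge2$ | system (4) exactly | no motions in $C^1$ other than solutions of (4) |

**Table 1.** Limits of motions that comply with both models.

## Discussion

### Consequences for the search for primitives

The short list of known spatial solutions does not reflect a scarcity of solutions. Every smooth spatial trajectory without stops agrees, to any prescribed accuracy in position and velocity, with an exact primitive. In the plane the equations are restrictive, but for $n\ge3$ the restriction disappears under any positive tolerance in the power law.

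Invariance behaves differently. By Proposition 5 it singles out the parabola in the plane and the parabolic screw line in three dimensions, for every order $n\geq2$. The mathematical case for these shapes therefore rests on invariance as an additional requirement.

### What can be measured

Proposition 3 shows that the disagreement between the models is carried by the $n$-th derivative. The number $J_*(r)-J(r)$ measures it, and (6) bounds it below by a quantity computed from the trajectory alone. A test of whether a closed shape is nearly a primitive must therefore control that derivative.

The approximating motions oscillate at unbounded frequencies, and I make no claim that a limb produces them. The exact cost is determined here only for closed motions. Constant Euclidean speed, and general power laws (P) with $n=2$, are not covered.

## Appendix A. Construction of exact solutions

### A steering lemma

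Let $f(X,m)=f_0(X)+f_1(X)m$ be smooth on an open subset of a Euclidean space. Suppose it is tangent to a submanifold $\mathcal M$ for every $m\in\mathbb R^D$. Let $\Psi:\mathcal U\to\mathbb R^D$ be smooth on an open convex set, and let $\mathcal K$ be the interior of the convex hull of $\Psi(\mathcal U)$.

A *true trajectory* solves $X'=f(X,\Psi(U(t)))$ with a smooth control $U$. A *relaxed trajectory* solves $X'=f(X,m(t))$ with a continuous control $m(t)\in\mathcal K$. The following is a form of the chattering lemma [6].

**Lemma A.1.** *Suppose that for each $Y\in\mathcal M$ near $Y_0$ there is a relaxed trajectory $X_Y:[0,T_Y]\to\mathcal M$ from a fixed point $X_0$ to $Y$. Suppose that $T_Y>0$ and $m_Y(sT_Y)$ are continuous in $(Y,s)$, for $0\le s\le1$.*

*Then there are true trajectories $X_j:[0,T_j]\to\mathcal M$ from $X_0$ to $Y_0$ such that $T_j\to T_{Y_0}$ and $X_j(sT_j)\to X_{Y_0}(sT_{Y_0})$ uniformly. Their controls lie in a fixed compact subset of $\mathcal U$ and equal the same constant near both ends.*

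*Proof.* Rescale time to $[0,1]$. This multiplies $f$ by the continuous factor $T_Y$, which I suppress. Let $Y$ range over a small closed ball $B$ centred at $Y_0$ in a chart.

The values of the $m_Y$ form a compact subset of $\mathcal K$. They therefore lie in the convex hull of finitely many points $\Psi(U^1),\dots,\Psi(U^N)$. Triangulating this polytope gives $m_Y(s)=\sum_i\pi_i(Y,s)\Psi(U^i)$ with continuous convex weights $\pi_i$.

Cut $[0,1]$ into $j$ equal cells. In each cell use the controls $U^1,\dots,U^N$ in turn, for the fractions of time given by the weights at its left end. Set the control equal to $U^1$ for $s\le2j^{-3}$ and for $s\ge1-2j^{-3}$, and mollify at scale $j^{-3}$. These last changes affect a set of measure $O(j^{-2})$ in $[0,1]$.

The resulting control $U_{j,Y}$ is smooth, lies in the convex hull of the $U^i$, and depends continuously on $Y$ in $L^1$. By construction,

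$$\sup_{Y,s}\Big|\int_0^s\big(\Psi(U_{j,Y})-m_Y\big)\Big|\to0.$$

Integration by parts gives the same conclusion with the factor $f_1(X_Y)$ inside the integral. By Gronwall's inequality, the true trajectories from $X_0$ exist for large $j$ and converge to $X_Y$, uniformly in $(Y,s)$.

Their endpoints $E_j(Y)$ are continuous in $Y$ and converge uniformly to $Y$. For large $j$, Brouwer's theorem applied to $Y\mapsto Y_0+Y-E_j(Y)$ on $B$ gives $Y_j$ with $E_j(Y_j)=Y_0$. Necessarily $Y_j\to Y_0$. □

### Lawful motions with constant $\mu$

By (2),

$$p_k=(-1)^{n-k}\,r'\cdot r^{(2n-k)}+(\text{terms with derivatives of order}<2n-k). \tag{A.1}$$

So the values of $p_n,\dots,p_2$ at a point can be prescribed successively through the tangential components of $r^{(n)},\dots,r^{(2n-2)}$.

**Lemma A.2.** *Let $r$ be admissible and balanced, and let $C>\max\mu[r]$. There are lawful balanced motions $r_j$ of the same kind and duration such that:*

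- *$r_j\to r$ in $C^{n-1}$, and the $r_j^{(n)}$ are uniformly bounded;*
- *$p_k[r_j]\to p_k[r]$ uniformly for each $k$;*
- *each $\mu[r_j]$ is a constant, and these constants tend to $C$.*

*Proof.* I use control systems whose state contains $x=(r,r',\dots,r^{(n-1)})$ and $p=(p_2,\dots,p_n)$. They include the equations

$$\begin{aligned}
(r^{(i)})'&=r^{(i+1)}\quad(i\le n-2),\qquad (r^{(n-1)})'=w,\\
p_{k+1}'&=\tbinom nk\,w\cdot r^{(n-k+1)}-p_k\quad(2\le k\le n-1),\\
2p_2'&=(2n-1)|w|^2-C.
\end{aligned} \tag{A.2}$$

Here $w$ is a function of the state and the control that satisfies $w\cdot r'=p_n$. Along a true trajectory the $p_k$ are then the momenta (2), and $\mu=C$.

**Case I: settings (P), (N), and (E) with $n\ge L$.**

*The system.* Write the law, with the constant $c$ that it has on the given motion, as $G=0$. Let $\ell$ be the highest order of derivative in $G$:

$$\begin{array}{lll}
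\text{(E)}:&G=\Delta-c,&\ell=L;\\
\text{(P)},\ \beta\ne0:&G=\Delta-|r'\times r''|^2\big(c/(v\kappa^\alpha)\big)^{1/\beta},&\ell=3;\\
\text{(P)},\ \beta=0:&G=|r'\times r''|-v^3(c/v)^{1/\alpha},&\ell=2.
\end{array}$$

In each case $g=\partial G/\partial r^{(\ell)}$ is nonzero and orthogonal to $r'$. Also $G^{(n-\ell)}=g\cdot r^{(n)}+b$, where $g$ and $b$ are smooth functions of $x$.

Let $\mathcal M_0$ be defined by $G=G'=\dots=G^{(n-\ell-1)}=0$, inside the open set where $r'$ and $g$ are defined and nonzero. There is no equation if $\ell=n$. This is a manifold, because $G^{(i)}$ has gradient $g$ in its highest variable $r^{(\ell+i)}$. Put $\mathcal M=\mathcal M_0\times\mathbb R^{n-1}$.

Let $\Pi$ be the orthogonal projection onto $\{r',g\}^\perp$, and set

$$w=w_0+\Pi U,\qquad w_0=p_n\frac{r'}{|r'|^2}-b\frac{g}{|g|^2},\qquad U\in\mathbb R^L. \tag{A.3}$$

In setting (N), omit $G$, $g$ and $b$. In all three settings the rank $d$ of $\Pi$ is at least $1$. For (E), this is where $L\ge3$ is used.

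Since $|w|^2=|w_0|^2+\operatorname{tr}(\Pi UU^{\mathsf T})$, system (A.2) is affine in $\Psi(U)=(U,UU^{\mathsf T})$. Since $g\cdot w+b=0$, it is tangent to $\mathcal M$, and its true and relaxed trajectories with smooth controls give lawful motions.

The set $\mathcal K$ contains all pairs $(U,S)$, with $S$ symmetric, for which $S-UU^{\mathsf T}$ is positive definite. These pairs form an open set. Moreover, if $S-UU^{\mathsf T}=\sum_{i=1}^La_ia_i^{\mathsf T}$, then $(U,S)$ is the average of the $2L$ points $\Psi(U\pm\sqrt L\,a_i)$.

*Relaxed trajectories.* Let $\rho$ be any lawful motion with the constant $c$ and with $\mu[\rho]<C$. Put $e=(C-\mu[\rho])/(2n-1)$. By (2), the state of $\rho$ is a relaxed trajectory with control

$$m=\Big(\rho^{(n)},\ \rho^{(n)}\rho^{(n)\mathsf T}+\frac ed\,I\Big)\in\mathcal K. \tag{A.4}$$

*Varying the endpoint.* Let $X_0$ and $Y_0$ be the initial and final states of $r$. For $Y$ near $Y_0$, solve the relaxed system backwards from $Y$ at time $T$, using the control (A.4) of $r$. This gives a lawful motion $\hat r_Y$ whose derivatives and momenta at $T$ are given by $Y$. It depends continuously on $Y$ in $C^\infty$.

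Let $\chi$ be a smooth function equal to $0$ near $0$ and to $1$ near $T$. Put $\gamma_Y=r+\chi(\hat r_Y-r)$. Let $F$ be the equi-affine speed in (E), and $v\kappa^\alpha\tau^\beta$ in (P). It satisfies $F[\gamma\circ\phi]=\phi'\,F[\gamma]\circ\phi$.

Reparametrize $\gamma_Y$ by the new time $\int_0^tF[\gamma_Y]/F[r]$. In setting (N), leave it unchanged. The result $\rho_Y$, defined on an interval $[0,T_Y]$, is lawful with the constant $c$. Near each end the change of time is a translation, so the end states are $X_0$ and $Y$. Also $\rho_{Y_0}=r$, and $\mu[\rho_Y]<C$ for $Y$ near $Y_0$. By (A.4), the hypothesis of Lemma A.1 holds.

**Case II: setting (E) with $n<L$.**

*The system.* Fix $0<c<\min\Delta[r]$, and put $q=L-n+1$. The state is $(r,y_1,\dots,y_L,p)$, where $\det y>0$ and $y_i=r^{(i)}$ for $i<n$. Let $y_n^\perp$ be the component of $y_n$ orthogonal to $y_1$. The controls are $\lambda>0$ and real numbers $u_{il}$. Add to (A.2) the equations

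$$w=p_n\frac{y_1}{|y_1|^2}+\lambda y_n^\perp,\qquad y_i'=\epsilon_iy_{i+1}+\sum_{l\le i}u_{il}y_l\quad(n\le i\le L).$$

Here $\epsilon_i=1$ for $i\le L-2$ and $\epsilon_{L-1}=c\lambda^{-q}/\det y$. The first term is absent for $i=L$.

Along a true trajectory, modulo the span of $y_1,\dots,y_{i-1}$, we have $r^{(i)}\equiv\lambda y_i$ for $n\le i<L$, and $r^{(L)}\equiv\lambda\epsilon_{L-1}y_L$. Hence

$$\Delta=\lambda^q\epsilon_{L-1}\det y=c,$$

and the motion is lawful.

The system is affine in $\Psi=(\lambda,\lambda^2,\lambda^{-q},u)$. The set $\mathcal K$ contains the open set

$$\{(a_1,a_2,a_3,u):\ a_1>0,\ a_2>a_1^2,\ a_3>a_1^{-q}\}.$$

To see this, place mass $\delta^2(a_2-a_1^2)$ at $\lambda=1/\delta$, mass $\delta^q(a_3-a_1^{-q})$ at $\lambda=\delta$, and the remaining probability at $\lambda=a_1$. As $\delta\to0$ the three moments tend to $(a_1,a_2,a_3)$. An open set contained in the closure of a convex set lies in the interior of that convex set.

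*Relaxed trajectories.* Let $\rho$ be a motion with $\Delta[\rho]>c$ and $\mu[\rho]<C$, and define $e$ as before. For arbitrary smooth functions $h_i$, put $y_i=\rho^{(i)}+h_i\rho'$ for $i\ge n$. Then $\det y=\Delta[\rho]$, and $y_i'-y_{i+1}$ lies in the span of $y_1,\dots,y_i$ for $n\le i<L$. So we obtain a relaxed trajectory with control

$$m=\Big(1,\ 1+\frac{e}{|y_n^\perp|^2},\ \frac{\Delta[\rho]}c,\ u\Big)\in\mathcal K,$$

where $u$ is determined by the frame $y$.

*Varying the endpoint.* Let $X_0$ and $Y_0$ be the end states for $\rho=r$ and $h_i=0$. Let $Y=(y_0,y_1,\dots,y_L,p)$ be near $Y_0$, with $y_0$ the position. Put $y_i=r^{(i)}(T)$ for $i>L$. Prescribe derivatives at $T$ by

$$D_i=y_i-\bar h_iy_1,\qquad 0\le i\le\max(L,2n-2),$$

where $\bar h_i=0$ unless $n\le i\le2n-2$. By (A.1), exactly one choice of $\bar h_n,\dots,\bar h_{2n-2}$ gives the momenta $p$. It is continuous in $Y$ and vanishes at $Y_0$. Now take

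$$\rho_Y=r+\chi\sum_i\big(D_i-r^{(i)}(T)\big)\frac{(t-T)^i}{i!},\qquad h_i=\bar h_i\chi.$$

For $Y$ near $Y_0$ this is a relaxed trajectory from $X_0$ to $Y$, as Lemma A.1 requires.

**Conclusion.** In both cases Lemma A.1 gives lawful motions on $[0,T_j]$ with $\mu=C$ and with the same end states as $r$. If $r$ is open, their momenta therefore vanish at the ends. If $r$ is closed, then $X_0=Y_0$ and the control is the same constant near both ends, so the periodic extension is smooth.

Rescale time linearly to $[0,T]$. This preserves lawfulness and balance, and multiplies $\mu$ and the momenta by powers of $T_j/T\to1$. Uniform convergence of the states and boundedness of the controls give the remaining assertions. □

### Free ends

**Lemma A.3.** *Every open admissible motion $r$ is a $C^{n-1}$ limit of balanced admissible motions.*

*Proof.* Let $\psi$ be a smooth cutoff equal to $1$ near $0$ and to $0$ on $[1,\infty)$.

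In Case II, replace $r$ by $r\circ\phi$, where

$$\phi(t)=t+\psi(t/\delta)\sum_{i=n}^{2n-2}a_it^i+\psi\big((T-t)/\delta\big)\sum_{i=n}^{2n-2}b_i(t-T)^i.$$

By (A.1), the coefficients can be chosen successively, independently of small $\delta$, so that the end momenta vanish. As $\delta\to0$, $\phi\to\mathrm{id}$ in $C^{n-1}$. Since $\phi'>0$, the condition $\Delta>0$ is preserved.

In Case I, fix $U(t)=r^{(n)}(t)$. Consider the equations for $x$ alone, with $p_n$ in (A.3) replaced by a scalar input $s$. Every smooth input gives a lawful motion, and the input $s_r=p_n[r]$ gives $r$.

For $\zeta\in\mathcal M_0$ near $x(T)$, let $(x(t;\zeta),p(t;\zeta))$ solve (A.2)–(A.3), with any fixed $C$, from the final state $(\zeta,0)$. For $t$ near $T$, the map $\zeta\mapsto x(t;\zeta)$ is a local diffeomorphism. Thus

$$S_T\big(t,x(t;\zeta)\big)=p_n(t;\zeta)$$

defines a smooth feedback near $(T,x(T))$. By uniqueness, a nearby solution that uses $s=S_T$ near $T$ coincides there with some $x(\cdot\,;\zeta)$. Its momenta therefore vanish at $T$. Define $S_0$ in the same way at $t=0$.

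Starting from $x(0)$, use

$$s=s_r+\psi(t/\delta)(S_0-s_r)+\psi\big((T-t)/\delta\big)(S_T-s_r).$$

The vector field is Lipschitz in $x$ uniformly in $\delta$. It differs from the original one by a bounded amount during a time $O(\delta)$. By Gronwall's inequality, the resulting balanced lawful motion is within $O(\delta)$ of $r$ in $C^{n-1}$. □

## Appendix B. Global minimality

Write $\xi_j=r_j^{(n)}-r^{(n)}$. I consider sequences of motions such that, for some continuous function $e$,

$$\begin{gathered}
r_j\to r\ \text{in }C^{n-1},\qquad \sup_j\|\xi_j\|_\infty<\infty,\\
\xi_j\cdot r_j'\to0\ \text{uniformly},\qquad |\xi_j|^2\rightharpoonup e\ \text{weakly* in }L^\infty.
\end{gathered} \tag{B.1}$$

The first two conditions imply $\xi_j\rightharpoonup0$ weakly*. The sequence of Lemma A.2 satisfies (B.1) with $e=e_C$. The third condition follows from convergence of $p_n$. The fourth follows from convergence of $p_2$ and the identity $(2n-1)|r_j^{(n)}|^2=\mu[r_j]+2p_2[r_j]'$.

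### Arbitrary retimings

**Lemma B.1.** *Assume (B.1), and let $\phi_j$ be retimings with $J(r_j\circ\phi_j)$ bounded. Along a subsequence, $\phi_j$ converges to a retiming $\phi$, weakly in $H^n$ and strongly in $C^{n-1}$, and*

$$J(r_j\circ\phi_j)=J(r\circ\phi)+\int_0^Te(\phi)\phi'^{\,2n}+\int_0^T|r'(\phi)|^2\big(\phi_j^{(n)}-\phi^{(n)}\big)^2+o(1). \tag{B.2}$$

*Proof.* The maps $r_j\circ\phi_j$ have bounded images and bounded cost, so they are bounded in $H^n$ and in $C^{n-1}$. By the chain rule, $(r_j\circ\phi_j)^{(i)}$ equals $r_j'(\phi_j)\phi_j^{(i)}$ plus terms involving only lower derivatives of $\phi_j$. The $r_j$ are bounded in $C^n$, and $|r_j'|$ is bounded below. Induction on $i$ therefore bounds $\phi_j$ in $C^{n-1}$ and then in $H^n$. This gives the subsequence.

Put $\eta_j=\phi_j^{(n)}-\phi^{(n)}$. The chain rule now gives

$$(r_j\circ\phi_j)^{(n)}=(r\circ\phi)^{(n)}+\xi_j(\phi_j)\phi_j'^{\,n}+r_j'(\phi_j)\eta_j+o(1)\quad\text{in }L^2. \tag{B.3}$$

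If continuous, uniformly bounded functions $a_j$ converge weakly* to a continuous $a$, then $a_j(\phi_j)\phi_j'\rightharpoonup a(\phi)\phi'$ weakly*. Indeed, these products are bounded and their antiderivatives converge uniformly.

Apply this fact to $|\xi_j|^2$. The squares of the three terms in (B.3) then give the three terms of (B.2). The cross terms tend to zero:

- for the first and second terms, by the same fact applied to $\xi_j$;
- for the first and third, because $\eta_j\rightharpoonup0$ in $L^2$;
- for the second and third, because $\xi_j\cdot r_j'\to0$ uniformly. □

### Retimings near the identity

As in [15], I use the path parameter as the independent variable. Let $H$ consist of the functions $z\in H^{n-1}(0,T)$ with $\int z=0$, periodic in the closed case. Write $\|z\|$ for the $H^{n-1}$ norm and $\|z\|_2$ for the $L^2$ norm.

For small $z\in H$, put $\theta=1+z$, and let $\phi_z$ be the inverse of $\sigma\mapsto\int_0^\sigma\theta$. This is a retiming. Conversely, if retimings $\phi_j$ tend to $\mathrm{id}$ in $H^n$, then for large $j$ we have $\phi_j=\phi_{z_j}$ with $\|z_j\|\to0$. Both facts follow from the formulas for derivatives of an inverse function, which are linear in the highest derivative.

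Define $B_i(z)$ by $(\theta^{-1}d/d\sigma)^n\rho=\sum_{i=1}^nB_i\rho^{(i)}$. Then:

- $B_n=\theta^{-n}$;
- for $i<n$, $B_i$ is a polynomial in $\theta^{-1},z',\dots,z^{(n-i)}$ that vanishes at $z=0$;
- the derivative $z^{(n-1)}$ occurs only in $B_1$, through the term $-\theta^{-n-1}z^{(n-1)}$.

For a bounded symmetric matrix function $\Gamma$, put

$$\Phi_\Gamma(z)=\sum_{i,l=1}^n\int_0^T\theta B_iB_l\,\Gamma_{il}\,d\sigma.$$

Let $\Gamma[\rho]_{il}=\rho^{(i)}\cdot\rho^{(l)}$. Let $\Gamma^C$ be $\Gamma[r]$ with $e_C$ added to the $(n,n)$ entry. A change of variables gives

$$J(\rho\circ\phi_z)=\Phi_{\Gamma[\rho]}(z),\qquad R_C(\phi_z)=\Phi_{\Gamma^C}(z). \tag{B.4}$$

The maps $z\mapsto\theta B_iB_l$ are smooth from a small ball of $H$ into $L^1$, with bounded third derivatives. Hence

$$\Phi_\Gamma(z)=\Phi_\Gamma(0)+D\Phi_\Gamma(0)z+Q_\Gamma(z)+O\big(\|\Gamma\|_\infty\|z\|^3\big), \tag{B.5}$$

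where $Q_\Gamma$ is a quadratic form. Write $Q_C$ for $Q_{\Gamma^C}$.

**Lemma B.2.** *Let $r$ be balanced.*

*(a) The linear term in (B.5) vanishes for $\Gamma^C$. It also vanishes for $\Gamma[\rho]$ if $\rho$ is balanced and $\mu[\rho]$ is constant.*

*(b) For each $C$ there are $c_0,K>0$ with $Q_C(z)\ge c_0\|z\|^2-K\|z\|_2^2$. Also $Q_C(z)=Q_{C'}(z)+n(C-C')\|z\|_2^2$.*

*(c) Under (B.1) with $e=e_C$, $Q_{\Gamma[r_j]}\to Q_C$ uniformly on the unit ball of $H$.*

*Proof.* (a) For smooth $z$, formula (3) with $f'=-z$ gives $D\Phi_{\Gamma[\rho]}(0)z=-\int\mu[\rho]z$. By density this holds on all of $H$. It vanishes if $\mu[\rho]$ is constant. For $\Gamma^C$ the extra term is $\int e_C\theta^{1-2n}$, so the linear term is

$$-\int\big(\mu[r]+(2n-1)e_C\big)z=-C\int z=0.$$

(b) We have $Q_\Gamma(z)=\sum\int q_{il}(z)\Gamma_{il}$, where the $q_{il}$ are quadratic forms in $z,\dots,z^{(n-1)}$ with constant coefficients. The square of $z^{(n-1)}$ occurs only in $q_{11}$, with coefficient $1$. Therefore

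$$Q_C(z)\ge\int|r'|^2\big(z^{(n-1)}\big)^2-K\|z\|\,\|z\|_{H^{n-2}}.$$

Interpolation gives the inequality. The identity holds because the coefficient of $z^2$ in $(1+z)^{1-2n}$ is $n(2n-1)$.

(c) The entries of $\Gamma[r_j]$ having an index equal to $1$ converge uniformly to those of $\Gamma^C$. The other entries converge weakly*. They are paired with functions $q_{il}(z)$ that involve only $z,\dots,z^{(n-2)}$. For $\|z\|\le1$ these functions range over a relatively compact subset of $L^1$, on which bounded weak* convergence is uniform. □

### The threshold and uniqueness of the minimizer

**Lemma B.3.** *For every balanced motion $r$, the number $C_*(r)$ exists and is finite. For $C>C_*(r)$, the identity is the only minimizer of $R_C$.*

*Proof.* For $C\ge C'\geq\max\mu[r]$,

$$R_C(\phi)-R_C(\mathrm{id})=R_{C'}(\phi)-R_{C'}(\mathrm{id})+\frac{C-C'}{2n-1}\Big(\int_0^T\phi'^{\,2n}-T\Big). \tag{B.6}$$

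By Jensen's inequality, the last bracket is positive unless $\phi=\mathrm{id}$. The set of $C$ for which the identity is a minimizer is closed. It therefore suffices to show that this set is nonempty.

Suppose that $C_j\to\infty$ and $R_{C_j}(\phi_j)<R_{C_j}(\mathrm{id})$. Take $C'=\max\mu[r]$. Since $R_{C'}\ge0$, (B.6) gives

$$R_{C'}(\phi_j)\le R_{C'}(\mathrm{id}),\qquad \int\phi_j'^{\,2n}\to T.$$

Apply Lemma B.1 with $r_j=r$ and $e=0$. The limit is $\phi=\mathrm{id}$, by Jensen's inequality. The second term of $R_{C'}$ is continuous in $C^1$, so (B.2) forces $\phi_j\to\mathrm{id}$ in $H^n$ along the subsequence.

Write $\phi_j=\phi_{z_j}$, with $\|z_j\|\to0$. By (B.5) and Lemma B.2, for large $j$,

$$R_{C'}(\phi_j)-R_{C'}(\mathrm{id})\ge-K\|z_j\|_2^2.$$

On the other hand, for large $j$,

$$\int\phi_j'^{\,2n}-T=\int\big((1+z_j)^{1-2n}-1+(2n-1)z_j\big)\ge\|z_j\|_2^2.$$

So (B.6) with $C=C_j$ and $\phi=\phi_j$ is nonnegative for large $j$, a contradiction. □

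**Lemma B.4.** *If $C>C_*(r)$, the motions $r_j$ of Lemma A.2 are strictly optimal for all large $j$.*

*Proof.* The identity minimizes $R_{C_*}$, so $Q_{C_*}\ge0$. By Lemma B.2(b), $Q_C(z)\ge n(C-C_*)\|z\|_2^2$. A suitable convex combination of this bound and the inequality of Lemma B.2(b) gives $Q_C(z)\ge c_1\|z\|^2$, with $c_1>0$.

By Lemma B.2(a), (c) and (B.5), there is a $\delta>0$, independent of $j$, such that for all large $j$,

$$J(r_j\circ\phi_z)>J(r_j)\qquad\text{whenever }0<\|z\|<\delta. \tag{B.7}$$

Suppose that, for infinitely many $j$, some retiming $\phi_j\ne\mathrm{id}$ has $J(r_j\circ\phi_j)\le J(r_j)$. Since $J(r_j)\to R_C(\mathrm{id})$, Lemma B.1 gives, along a subsequence,

$$R_C(\phi)+\limsup_j\int|r'(\phi)|^2\big(\phi_j^{(n)}-\phi^{(n)}\big)^2\le R_C(\mathrm{id}).$$

By Lemma B.3, $\phi=\mathrm{id}$. The same inequality then gives $\phi_j\to\mathrm{id}$ in $H^n$. This contradicts (B.7). □

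## Appendix C. Derivation of Propositions 1–3

**Proof of Proposition 2.** By Lemma A.3 it suffices to treat a balanced admissible motion $r$. Choose $C>C_*(r)$. Lemma A.2 gives lawful motions converging to $r$ in $C^{n-1}$. By Lemma B.4 they are eventually strictly optimal. □

**Proof of Proposition 1.** I first show that motions with $\Delta>0$ are $C^1$ dense when $L\ge3$. Suppose that $\zeta$ is a closed motion in $\mathbb R^{L-1}$ with $\Delta[\zeta]>0$. Translate it to have mean zero, and let $\eta$ be a periodic antiderivative.

Given $r$ in $\mathbb R^L$, choose a smooth matrix $\mathcal N(t)$ whose columns complete $r'/|r'|$ to a positive orthonormal frame. If $r$ is closed, $\mathcal N$ can be taken periodic, because an oriented bundle over a circle is trivial. For large integers $\omega$, put

$$r_\omega(t)=r(t)+\omega^{-3/2}\mathcal N(t)\,\eta(\omega t).$$

Then $r_\omega\to r$ in $C^1$, and $\omega^{3/2-i}r_\omega^{(i)}=\mathcal N\eta^{(i)}(\omega t)+o(1)$ uniformly for $2\le i\le L$. Up to a positive factor, $\Delta[r_\omega]$ therefore equals $|r'|\,\Delta[\zeta](\omega t)+o(1)$, which is positive for large $\omega$.

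For $L=3$, take $\zeta$ to be a circle. Applying the construction to a circle in $\mathbb R^L$ supplies $\zeta$ for the next dimension, so the claim follows by induction.

Now use Proposition 2 in setting (E) twice. With order $2<L$, it approximates any motion with $\Delta>0$ in $C^1$ by lawful motions. With the given order $n$, it approximates each of these by primitives. □

**Proof of Proposition 3.** For every closed motion, (2) gives $\int_0^T\mu=(2n-1)J$.

*Sufficiency.* If $C>C_*(r)$, Lemmas A.2 and B.4 give primitives converging to $r$ whose costs tend to $TC/(2n-1)$. A diagonal sequence gives the value $J_*(r)$ itself.

*Necessity.* Let closed optimal motions $r_j$ converge uniformly to $r$, with $J(r_j)\to\Lambda$. They are bounded in $H^n$, so they converge in $C^{n-1}$ and weakly in $H^n$. The constants $\mu[r_j]$ tend to $C=(2n-1)\Lambda/T$.

The entries of $\Gamma[r_j]$ other than the $(n,n)$ entry converge to those of $\Gamma[r]$ as distributions on the circle. By (2), the momenta then converge as distributions, and

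$$|r_j^{(n)}|^2\to|r^{(n)}|^2+\frac{C-\mu[r]}{2n-1}.$$

Weak lower semicontinuity, tested against nonnegative functions, shows that the last term is nonnegative. Thus $C\ge\max\mu[r]$, and $\Gamma[r_j]\to\Gamma^C$ as distributions.

Let $\phi$ be a smooth retiming with $\phi'>0$. Formula (B.4) is valid for it, with smooth periodic coefficients $\theta B_iB_l$. Passing to the limit in $J(r_j\circ\phi)\ge J(r_j)$ gives $R_C(\phi)\ge R_C(\mathrm{id})$.

Such retimings are dense in $H^n$ among all closed retimings. To see this, mollify, subtract a constant to restore $\phi(0)=0$, and take a convex combination with the identity. Since $R_C$ is continuous in $H^n$, the identity minimizes it. Hence $C\ge C_*(r)$, that is, $\Lambda\ge J_*(r)$.

*The remaining assertions.* We have

$$J_*(r)-J(r)=\frac1{2n-1}\int_0^T\big(C_*(r)-\mu[r]\big),$$

which gives (6). The difference is zero exactly when $\mu[r]\equiv C_*(r)$. In that case $R_{C_*}(\phi)=J(r\circ\phi)$, so $r$ is optimal. Conversely, if $r$ is optimal, then $\mu[r]$ is constant and equals $C_*(r)$. □
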